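# The exact convergence threshold for a class of multi-point modified Chebyshev-Halley methods with bounded second derivative

Claude

*Autonomous unpublished manuscript*

**Abstract** Wang and Kou (Numer. Algor. **68**, 569–583, 2015) proved the semilocal convergence of a class of multi-point modified Chebyshev-Halley methods in Banach spaces when the second derivative is bounded and the Kantorovich number $M\beta\eta$ is small. This paper determines how large that number may be. For each continuous bound on the operator parameter of the class, a scalar recurrence defines a constant $c^*$. The methods converge whenever $M\beta\eta\le c^*$ and the domain contains a specified ball. For the methods satisfying a positivity condition, which include those with a Chebyshev, Halley or super-Halley first step, the result is optimal over the class of all Banach spaces. Every larger value of $M\beta\eta$ admits a smooth finite-dimensional equation on which the iteration breaks down, and neither the ball nor any of the a priori error bounds can be reduced. For the method used in the examples of Wang and Kou, $0.366<c^*<0.367$, whereas their theorem requires $M\beta\eta<0.280$.

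**Keywords** Recurrence relations · Semilocal convergence · Chebyshev-Halley method · Optimal convergence condition · Optimal error bounds

**Mathematics Subject Classification** 65J15 · 65H10 · 47J25

## 1 Introduction

Consider the equation
$$F(x)=0,\tag{1}$$
where $X$ and $Y$ are Banach spaces, $\Omega\subseteq X$ is open and convex, and $F:\Omega\to Y$ is twice Fréchet differentiable. The classical assumptions at a starting point $x_0\in\Omega$, with positive constants $\beta,\eta,M$, are

(A1) $\Gamma_0=F'(x_0)^{-1}$ exists and $\|\Gamma_0\|\le\beta$,

(A2) $\|\Gamma_0F(x_0)\|\le\eta$,

(A3) $\|F''(x)\|\le M$ for $x\in\Omega$.

For Newton's method, the exact convergence condition $M\beta\eta\le\frac12$ and the optimal error bounds are known [1, 2]. Methods of Chebyshev-Halley type are often analyzed by the recurrence relations of Candela and Marquina [3]. Gutiérrez and Hernández [4] showed that (A1)–(A3) suffice for such an analysis.

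Extending their earlier work [5], Wang and Kou [6] studied under (A1)–(A3) the methods
$$\begin{cases}z_n=x_n-\left[I+\frac12G_n+G_n^2Q(G_n)\right]\Gamma_nF(x_n),\\[2pt] x_{n+1}=z_n-(I+H_n)\Gamma_nF(z_n),\end{cases}\tag{2}$$
where $\Gamma_n=F'(x_n)^{-1}$, $u_n=x_n-\frac12\Gamma_nF(x_n)$, $G_n=\Gamma_nF''(u_n)\Gamma_nF(x_n)$, and
$$H_n=G_n+G_n^2+\tfrac12\Gamma_nF''(u_n)G_n\Gamma_nF(x_n)+\delta G_n^3,\qquad \delta\in[0,1].$$
The operator $Q(G)$ satisfies $\|Q(G)\|\le\chi(\|G\|)$, where $\chi:[0,\infty)\to[0,\infty]$ is non-decreasing and finite near $0$. It need only be defined when $\chi(\|G\|)<\infty$. Continuity of $\chi$, where assumed, means continuity as a map into $[0,\infty]$.

To state their result, put $\kappa(t)=t+\frac32t^2+\delta t^3$ and
$$g_1=1+\tfrac t2+t^2\chi,\qquad g_2=\tfrac t2(1+2t\chi+g_1^2),\qquad g_3=(1+\kappa)g_2,$$
$$p=g_1+g_3,\qquad \varphi=\kappa g_2+tg_1g_3+\tfrac t2g_3^2.$$
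Theorem 1 of [6] gives convergence and an a priori error bound when $c=M\beta\eta$ satisfies
$$cp(c)<1,\qquad \varphi(c)<(1-cp(c))^2,\tag{3}$$
and $\Omega$ contains the closed ball $\overline{B(x_0,R\eta)}$, where $R=p(c)\big/\big(1-\frac{\varphi(c)}{1-cp(c)}\big)$.

Later, Argyros, George and Magreñán [7] studied the local convergence of multi-point methods of this type. Argyros and George [8] weakened semilocal criteria for variants of the Chebyshev-Halley methods by means of restricted domains. Gupta and Jaiswal [9] treated modified Chebyshev-Halley methods for operators with unbounded third derivative. These papers give sufficient conditions. To our knowledge, the exact range of $M\beta\eta$ for (2) has not been determined.

In this paper we define a constant $c^*=c^*(\chi,\delta)$ and prove that (2) converges for $M\beta\eta<c^*$, provided $\Omega$ contains a specified ball. If $\chi$ is continuous, $M\beta\eta=c^*$ is allowed as well (Theorem 1). We then prove that the constant, the ball and the error bounds are optimal (Theorem 2) under the following positivity condition.

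(P) The function $\chi$ is continuous, and the rule $Q$ is defined on every finite-dimensional real normed space. Moreover, $\lambda Q(G)=\chi(\|G\|)\lambda$ whenever $\chi(\|G\|)<\infty$ and $\lambda$ is a linear functional with $\lambda G=\|G\|\lambda$.

Condition (P) holds in the following cases.

- $Q=\chi$ is a polynomial with non-negative coefficients.
- $Q(G)=\frac\theta2(I-\theta G)^{-1}$ with $\theta\in[0,1]$, where $\chi(t)=\frac{\theta}{2(1-\theta t)}$ for $\theta t<1$ and $\chi(t)=\infty$ otherwise. The values $\theta=0,\frac12,1$ give the Chebyshev, Halley and super-Halley first steps.
- $Q(G)=\chi(\|G\|)I$ with any continuous $\chi$.

By the last case, $c^*$ is the exact threshold of the whole class (2) for every continuous $\chi$. Optimality refers to the class of all Banach spaces. For one particular space, or one particular $Q$ violating (P), we claim only sufficiency.

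The analysis in [6] bounds each step by the preceding one. We instead compare $x_n$ with the two-step Newton sequence of Traub [10] and Potra and Pták [11], started at the same point, and derive a recurrence for the distance between the two sequences. We then construct a commutative non-associative algebra in which all the estimates behind this recurrence are equalities at once.

## 2 Preliminary results on scalar sequences

For $0<c<\frac12$, let $f(t)=c-t+\frac12t^2$ and $t^*=1-\sqrt{1-2c}$. Define $t_0=0$ and
$$s_n=\frac{f(t_n)}{1-t_n},\qquad k_n=\frac{s_n^2}{2(1-t_n)},\qquad t_{n+1}=t_n+s_n+k_n.\tag{4}$$
Direct expansion gives
$$f(t_n+s_n)=\tfrac12s_n^2,\qquad (1-t_{n+1})s_{n+1}=f(t_{n+1})=s_nk_n+\tfrac12k_n^2.\tag{5}$$
Since $0<f(t)<(1-t_n)(t^*-t)$ for $t_n\le t<t^*$, we have $t_n<t_n+s_n<t_{n+1}<t^*$. Hence $s_n\to0$ and $t_n\to t^*$. The quotient
$$\frac{s_n}{1-t_n}=\frac12\left(1-\frac{1-2c}{(1-t_n)^2}\right)$$
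decreases, so $s_n$ and $k_n$ decrease. By (5), $s_{n+1}\le Cs_n^3$ with $C$ depending only on $c$.

For $d,s,k,\xi\ge0$ and $a>0$, define successively
$$\begin{gathered}m=\frac{ds+\frac12d^2}{a},\qquad \nu=s+d+m,\qquad b=\frac\nu a,\qquad \mu=m+\left(\tfrac12b+\xi b^2\right)\nu,\\ j=\frac{dk+(s+d)\mu+\frac12\mu^2}{a},\qquad \Pi(d,s,k;a,\xi)=j+\kappa(b)(\mu+k+j).\end{gathered}\tag{6}$$

**Lemma 1** *The quantities in (6) are polynomials with non-negative coefficients in $d,s,k,1/a,\xi$. For fixed $a$ and $\xi$:*

(a) *$\Pi(\alpha d,\alpha s,\alpha^2k)\le\alpha^3\Pi(d,s,k)$ for $\alpha\in[0,1]$;*

(b) *$\Pi(d,s,k)\le\Pi(d+s,0,0)$ if $k\le s^2/(2a)$.*

*Proof* The first assertion is clear. The substitution in (a) multiplies $\nu,b,\kappa(b)$ by at most $\alpha$, multiplies $m,\mu$ by at most $\alpha^2$, and multiplies $j$ by at most $\alpha^3$.

For (b), mark the values at $(d+s,0,0)$ by a hat. Then $\hat m=m+s^2/(2a)\ge m+k$. This gives in turn $\hat\nu\ge\nu$, $\hat b\ge b$, $\hat\mu\ge\mu+k$ and $\hat j\ge j$, and (b) follows. □

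Put $d_0=0$. As long as $a_n:=1-t_n-d_n>0$, let $m_n,\nu_n,b_n,\mu_n,j_n$ be given by (6) with $(d,s,k,a)=(d_n,s_n,k_n,a_n)$ and $\xi=\xi_n:=\chi(b_n)$. Set
$$d_{n+1}=\Pi(d_n,s_n,k_n;a_n,\xi_n),\tag{7}$$
with $d_{n+1}=\infty$ if $\xi_n=\infty$. Call $c\in(0,\frac12)$ *admissible* if $t_n+d_n<1$ for all $n$, and define
$$c^*=c^*(\chi,\delta)=\sup\{c:\ c\text{ is admissible}\}.\tag{8}$$
For admissible $c$, put
$$\varepsilon_n=t^*-t_n+d_n,\qquad \varrho=\sup_{n\ge0}\max\{t_n+d_n,\ t_n+s_n+\mu_n\}.\tag{9}$$
Then $\varrho\ge t^*$, and $\varrho$ is finite because $\frac12\mu_n^2\le d_{n+1}<1$.

**Lemma 2** *Let $0<c'\le c<\frac12$ and $\alpha=c'/c$, and let primes denote the sequences belonging to $c'$. Then, for all $n$,*
$$t_n'\le t_n,\qquad s_n'\le\alpha^{3^n}s_n,\qquad k_n'\le\alpha^{2\cdot3^n}k_n.$$
*If $d_n$ is defined, so is $d_n'$, and $d_n'\le\alpha^{3^n}d_n$. If $c$ is admissible, then $c'$ is admissible and $\varrho'\le\varrho$.*

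*Proof* The first three inequalities follow by induction from (4) and (5). If $d_n'\le\alpha^{3^n}d_n$ and $a_n>0$, then $a_n'\ge a_n$, $b_n'\le b_n$, $\xi_n'\le\xi_n$ and $\mu_n'\le\mu_n$. Lemma 1(a) now gives $d_{n+1}'\le\alpha^{3^{n+1}}d_{n+1}$. □

The next lemma certifies admissibility from finitely many terms.

**Lemma 3** *If $a_0,\dots,a_n>0$ and $t^*+d_{n+1}\le t_n+d_n$, then $c$ is admissible. Moreover, $t_i+d_i\le t_n+d_n$ and $\mu_i\le\mu_n$ for $i\ge n$.*

*Proof* We show by induction that $d_i\le d_{n+1}$ for $i\ge n+1$. If this holds for $i$, then $d_i\le d_n$ and $t_i+d_i\le t^*+d_{n+1}\le t_n+d_n$, so $a_i\ge a_n$. Also $s_i\le s_n$ and $k_i\le k_n$. Hence $b_i\le b_n$, $\xi_i\le\xi_n$, $\mu_i\le\mu_n$ and $d_{i+1}\le d_{n+1}$. □

**Lemma 4**

(a) *We have $0<c^*\le0.45$, and every $c\in(0,c^*)$ is admissible.*

(b) *If $c$ is admissible, then $\varepsilon_n\le(c/c^*)^{3^n}$.*

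(c) *If $\chi$ is continuous, then $c^*$ is admissible, and each $d_n$ and $\mu_n$ is continuous in $c\in(0,c^*]$.*

(d) *If $\chi$ is continuous and $c>c^*$, there are $c'\in(0,\min\{c,\frac12\})$ and $N\ge1$ such that the sequences belonging to $c'$ satisfy $a_0,\dots,a_{N-1}>0$ and $a_N=0$.*

*Proof* (a) As $c\to0$,
$$d_1=\tfrac32c^3+O(c^4),\qquad t^*-t_1=\tfrac12c^3+O(c^4),\qquad d_2=O(c^9).$$
So Lemma 3 applies with $n=1$ for small $c$.

For $c=0.45$ and any $\chi,\delta$, we have $t_1>0.55$ and $d_1>0.24$. If $a_1>0$, then $a_1<0.21$, $m_1>0.13$ and $b_1>1.7$, whence $d_2\ge\kappa(b_1)m_1>0.78$. Thus $0.45$ is not admissible. Lemma 2 gives the rest.

(b) Let $\hat c\ge c$ be admissible. Its sequences satisfy $\varepsilon_0=t^*<1$. For $n\ge1$ they satisfy $t_n\ge\hat c\ge t^*/2$, so $\varepsilon_n<t^*+1-2t_n\le1$. Since $t^*-t_n=\sum_{i\ge n}(s_i+k_i)$, Lemma 2 gives $\varepsilon_n(c)\le(c/\hat c)^{3^n}$. Let $\hat c$ tend to $c^*$.

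(c) Suppose that $a_0,\dots,a_{n-1}>0$ at some $\hat c$. By Lemma 2, the same holds on $(0,\hat c]$. By (6) and (7), $d_n$ is then a continuous map from $(0,\hat c]$ into $[0,\infty]$.

For $c<c^*$ we have $1>d_{n+1}\ge b_nk_n\ge s_nk_n/a_n$, so $t_n+d_n\le1-s_nk_n$. By induction on $n$, this inequality passes to the limit $c\uparrow c^*$. It gives $a_n(c^*)>0$ for every $n$, and the continuity assertions follow.

(d) Choose $\hat c$ with $c^*<\hat c<\min\{c,\frac12\}$, and let $N$ be the first index with $t_N+d_N\ge1$ at $\hat c$. As in (c), $t_N+d_N$ is continuous on $(0,\hat c]$. It tends to $0$ at $0$, so it equals $1$ at some $c'\le\hat c$. □

## 3 Recurrence relations for the methods

We use the affine invariant assumptions

(C1) $\Gamma_0$ exists and $\|\Gamma_0F(x_0)\|\le\eta$,

(C2) $\|\Gamma_0F''(x)\|\le K$ for $x\in\Omega$,

with $K,\eta>0$, and put $c=K\eta$. They follow from (A1)–(A3) with $K=M\beta$.

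Replacing $F$ by $x\mapsto K\Gamma_0F(x_0+x/K)$ leaves $G_n$ and $H_n$ unchanged and replaces $x_n$ by $K(x_n-x_0)$. In this section we therefore assume
$$x_0=0,\qquad F'(0)=I,\qquad \|F(0)\|\le c,\qquad \|F''(x)\|\le1\quad(x\in\Omega).\tag{10}$$
We also assume that $c$ is admissible and $\overline{B(0,\varrho)}\subseteq\Omega$. Then $F'$ is $1$-Lipschitz, and the Banach lemma gives
$$\|F'(x)^{-1}\|\le\frac1{1-\|x\|}\qquad(x\in\Omega,\ \|x\|<1).\tag{11}$$

Bold letters denote vectors. Define the comparison sequence by $y_0=0$ and
$$\mathbf s_n=-F'(y_n)^{-1}F(y_n),\qquad \mathbf k_n=-F'(y_n)^{-1}F(y_n+\mathbf s_n),\qquad y_{n+1}=y_n+\mathbf s_n+\mathbf k_n.$$
The following lemma is classical (see [11]). We include its short proof.

**Lemma 5** *The sequence $\{y_n\}$ is well defined, with $\|y_n\|\le t_n$, $\|\mathbf s_n\|\le s_n$ and $\|\mathbf k_n\|\le k_n$. It converges to a zero $x^*$ of $F$, and $\|y_n-x^*\|\le t^*-t_n$.*

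*Proof* Suppose that $\|y_n\|\le t_n$ and $\|F(y_n)\|\le f(t_n)$, as is true for $n=0$. By (11), $\|\mathbf s_n\|\le s_n$. Taylor's formula gives $\|F(y_n+\mathbf s_n)\|\le\frac12s_n^2$, so $\|\mathbf k_n\|\le k_n$ and $\|y_{n+1}\|\le t_{n+1}$. Finally,
$$F(y_{n+1})=\int_0^1[F'(y_n+\mathbf s_n+\tau\mathbf k_n)-F'(y_n)]\mathbf k_n\,d\tau$$
has norm at most $s_nk_n+\frac12k_n^2=f(t_{n+1})$. The remaining assertions follow from $t_n\to t^*$. □

To compare the two iterations, put
$$\mathbf d_n=x_n-y_n,\qquad \mathbf v_n=-\Gamma_nF(x_n),\qquad \mathbf r_n=\Gamma_nF(z_n),$$
$$\mathbf m_n=x_n+\mathbf v_n-(y_n+\mathbf s_n),\qquad \boldsymbol\mu_n=z_n-(y_n+\mathbf s_n),\qquad \mathbf j_n=z_n-\mathbf r_n-y_{n+1}.$$

**Lemma 6** *Suppose that step $n$ of both iterations is defined, and let $\Delta_n=F'(x_n)-F'(y_n)$. Then*
$$F'(x_n)\mathbf m_n=\big[F(y_n)-F(x_n)+F'(x_n)\mathbf d_n\big]-\Delta_n\mathbf s_n,\tag{12}$$
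$$\mathbf v_n=\mathbf s_n-\mathbf d_n+\mathbf m_n,\qquad \boldsymbol\mu_n=\mathbf m_n+\left[\tfrac12G_n+G_n^2Q(G_n)\right]\mathbf v_n,\tag{13}$$
$$F'(x_n)\mathbf j_n=-\Delta_n\mathbf k_n-\int_0^1\big[F'(y_n+\mathbf s_n+\tau\boldsymbol\mu_n)-F'(x_n)\big]\boldsymbol\mu_n\,d\tau,\tag{14}$$
$$\mathbf r_n=\boldsymbol\mu_n-\mathbf k_n-\mathbf j_n,\qquad \mathbf d_{n+1}=\mathbf j_n-H_n\mathbf r_n.\tag{15}$$
*Each identity holds as soon as its terms are defined. The identities do not depend on admissibility, and remain true if $F''(u_n)$ is replaced in (2) by any bounded bilinear map.*

*Proof* Identities (13) and (15) restate the definitions. For (12), apply $F'(x_n)$ to $\mathbf m_n=\mathbf d_n+\mathbf v_n-\mathbf s_n$ and use $F'(x_n)\mathbf s_n=\Delta_n\mathbf s_n-F(y_n)$. Similarly,
$$F'(x_n)\mathbf j_n=F'(x_n)\boldsymbol\mu_n-F(z_n)+F(y_n+\mathbf s_n)-\Delta_n\mathbf k_n,$$
which is (14). □

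**Lemma 7** *The iteration (2) is well defined, and $x_n,u_n,z_n\in\overline{B(0,\varrho)}$. For all $n$,*
$$\|x_n\|\le t_n+d_n,\qquad \|z_n\|\le t_n+s_n+\mu_n,$$
$$\|\mathbf d_{n+1}\|\le\Pi(\|\mathbf d_n\|,s_n,k_n;a_n,\xi_n)\le d_{n+1}.\tag{16}$$

*Proof* Suppose that $x_n$ is defined and $d:=\|\mathbf d_n\|\le d_n$. Let $m,\nu,b,\mu,j$ be the values (6) at $(d,s_n,k_n;a_n,\xi_n)$. They do not exceed $m_n,\nu_n,b_n,\mu_n,j_n$.

Since $\|x_n\|\le t_n+d_n$, (11) gives $\|\Gamma_n\|\le1/a_n$. Also $\|\Delta_n\|\le d$. By (12) and (13), $\|\mathbf m_n\|\le m$ and $\|\mathbf v_n\|\le\nu$.

The point $u_n$ is the midpoint of $x_n$ and $y_n+\mathbf s_n+\mathbf m_n$, so it lies in $\overline{B(0,\varrho)}$. Therefore
$$\|G_n\|\le b,\qquad \|Q(G_n)\|\le\xi_n,\qquad \|H_n\|\le\kappa(b).$$
Now (13) gives $\|\boldsymbol\mu_n\|\le\mu$, and hence the bound on $z_n$.

As $\|y_n+\mathbf s_n+\tau\boldsymbol\mu_n-x_n\|\le s_n+d+\tau\mu$, (14) gives $\|\mathbf j_n\|\le j$. Finally, (15) gives $\|\mathbf d_{n+1}\|\le j+\kappa(b)(\mu+k_n+j)$, which is (16). □

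The case $c=c^*$ needs one strict inequality.

**Lemma 8** *We have $\|\mathbf d_1\|<d_1$.*

*Proof* Otherwise $\|\mathbf r_0\|=\mu_0+k_0+j_0$. Choose a real-linear functional $\lambda$ of norm one with $\lambda(\mathbf r_0)=\|\mathbf r_0\|$. The four terms of
$$\mathbf r_0=\tfrac12G_0\mathbf v_0+G_0^2Q(G_0)\mathbf v_0-\mathbf k_0-\mathbf j_0$$
have norms at most $\frac12c^2$, $\xi_0c^3$, $\frac12c^2$ and $j_0$. These bounds add up to $\|\mathbf r_0\|$. Hence $\lambda(G_0\mathbf v_0)=c^2$ and $\lambda(-\mathbf k_0)=\frac12c^2$.

Let $\phi(\tau)=\lambda(F(\tau\mathbf v_0))$, so that $|\phi''|\le c^2$ on $[0,1]$. The first equality says that $\phi''(\frac12)=-c^2$. Since $-\mathbf k_0=F(\mathbf v_0)-F(0)-F'(0)\mathbf v_0$, the second says that
$$\int_0^1(\phi'(\tau)-\phi'(0))\,d\tau=\tfrac12c^2.$$
This forces $\phi'(\tau)=\phi'(0)+c^2\tau$. Thus $\phi''(\frac12)=c^2$, a contradiction. □

## 4 Semilocal convergence

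**Theorem 1** *Let $F:\Omega\subseteq X\to Y$ be twice Fréchet differentiable on the open convex set $\Omega$, and let (C1) and (C2) hold at $x_0\in\Omega$. Put $c=K\eta$. Suppose that $c<c^*$, or that $c=c^*$ and $\chi$ is continuous. Suppose also that $\overline{B(x_0,\varrho/K)}\subseteq\Omega$, where $c^*$ and $\varrho$ are given by (8) and (9).*

*Then the iteration (2) is well defined, and $x_n,u_n,z_n$ stay in this ball. The sequence $\{x_n\}$ converges to a solution $x^*\in\overline{B(x_0,t^*/K)}$ of (1), which is the only solution in $B(x_0,(2-t^*)/K)\cap\Omega$. Moreover,*
$$\|x_n-x^*\|\le\frac{\varepsilon_n}{K}\le\frac1K\left(\frac c{c^*}\right)^{3^n},\qquad n\ge0.\tag{17}$$

*Proof* We may assume (10). By Lemma 4, $c$ is admissible. Lemmas 5 and 7 show that the iteration is defined and stays in the ball, and that
$$\|x_n-x^*\|\le t^*-t_n+\|\mathbf d_n\|\le\varepsilon_n.$$
With Lemma 4(b), this proves (17). It also proves convergence when $c<c^*$.

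Let $c=c^*$. We must show that $\|\mathbf d_n\|\to0$, and we may suppose that $d_n\not\to0$. For $n\ge1$ we have $d_n>0$ and $d_{n+1}\ge b_nm_n\ge\frac12d_n^3$. Hence
$$\frac{s_{n+1}}{d_{n+1}}\le2C\left(\frac{s_n}{d_n}\right)^3.$$
Since $\liminf s_n/d_n=0$, it follows that $s_n/d_n\to0$.

Put $\omega_n=\Pi(d_n,0,0;a_n,\xi_n)/d_{n+1}\in(0,1]$, and let $L$ be the degree of $\Pi$ in $d$. By Lemma 1(b),
$$d_{n+1}\le\Pi(d_n+s_n,0,0;a_n,\xi_n)\le(1+s_n/d_n)^L\,\omega_nd_{n+1}.$$
Therefore $\omega_n\to1$.

Let $\theta_n=\|\mathbf d_n\|/d_n\in[0,1]$. The difference $\Pi(d,s,k)-\Pi(d,0,0)$ is non-decreasing in $d$. So (16) and Lemma 1(a) give $\theta_{n+1}\le1-\omega_n+\omega_n\theta_n^3$, that is,
$$1-\theta_{n+1}\ge\omega_n(1+\theta_n+\theta_n^2)(1-\theta_n).\tag{18}$$
By Lemma 8, $\theta_1<1$. Hence $\theta_n<1$ for all $n\ge1$.

Fix $\epsilon\in(0,\frac12)$, and consider indices beyond which $\omega_n\ge1-\epsilon/2$. While $\theta_n>\epsilon$, (18) multiplies the positive number $1-\theta_n$ by at least $(1-\epsilon/2)(1+\epsilon)>1$. This cannot continue indefinitely. Once $\theta_n\le\epsilon$, we get $\theta_{n+1}\le\epsilon/2+\epsilon^3\le\epsilon$. Thus $\theta_n\to0$, and $\|\mathbf d_n\|\le\theta_n\to0$.

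Uniqueness follows by the usual Kantorovich argument. Let $x^{**}\in\Omega$ be a zero with $\|x^{**}\|<2-t^*$, and put $A=\int_0^1F'(x^*+\tau(x^{**}-x^*))\,d\tau$. Then $\|I-A\|\le\frac12(\|x^*\|+\|x^{**}\|)<1$ and $A(x^{**}-x^*)=0$. Hence $x^{**}=x^*$. □

**Example 4.1** We evaluate (4) and (7) for three members of the class with constant $Q=\chi I$. The first is the method used in the examples of [6]. The other two belong to the family of [5]. The entries are rounded.

| $(\chi,\delta)$ | $c$ | $t_2$ | $t^*$ | $d_1$ | $d_2$ | $d_3$ | $d_4$ | $d_5$ |
|---|---|---|---|---|---|---|---|---|
| $(0,1)$ | 0.366 | 0.4821 | 0.4823 | 0.1258 | 0.1436 | 0.117 | | |
| $(0,1)$ | 0.367 | 0.4841 | 0.4842 | 0.1270 | 0.1524 | 0.166 | 0.267 | $>1$ |
| $(0,0)$ | 0.372 | 0.4938 | 0.4940 | 0.1246 | 0.1442 | 0.121 | | |
| $(0,0)$ | 0.373 | 0.4958 | 0.4960 | 0.1258 | 0.1525 | 0.166 | 0.271 | $>1$ |
| $(\frac12,0)$ | 0.352 | 0.4558 | 0.4559 | 0.1291 | 0.1429 | 0.109 | | |
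| $(\frac12,0)$ | 0.353 | 0.4577 | 0.4578 | 0.1304 | 0.1523 | 0.157 | 0.190 | $>0.6$ |

In the first row of each pair, Lemma 3 applies with $n=2$. In the second row, $t_5+d_5>1$. This gives the following comparison.

| $(\chi,\delta)$ | Limit of condition (3) | Threshold $c^*$ |
|---|---|---|
| $(0,1)$ | $0.279\ldots$ | $0.366\ldots$ |
| $(0,0)$ | $0.281\ldots$ | $0.372\ldots$ |
| $(\frac12,0)$ | $0.266\ldots$ | $0.352\ldots$ |

**Example 4.2** In $C[0,1]$ with the maximum norm, let
$$F(x)(s)=x(s)-1-\frac54\int_0^1\mathcal G(s,t)\,x(t)^{5/2}\,dt,\qquad \mathcal G(s,t)=\min\{s,t\}-st.$$
This is the integral equation of [6] with the coefficient $\frac98$ raised to $\frac54$. Take $x_0=1$, $\Omega=B(x_0,1)$, $Q=0$ and $\delta=1$.

Since $\max_s\int_0^1\mathcal G(s,t)\,dt=\frac18$, conditions (A1)–(A3) hold with
$$\beta=\frac{64}{39},\qquad \eta=\frac{10}{39},\qquad M=\frac{75\sqrt2}{128}.$$
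Thus $K=M\beta=1.359\ldots$ and $c=0.348\ldots$, so (3) fails while $c<c^*$.

At $c=0.366$ we have $\mu_0,\mu_1,\mu_2<0.08$. Lemmas 2 and 3 and the first table therefore give $\varrho<0.63$, so $\varrho/K<0.47$. By Theorem 1, the method converges to the only solution in $\Omega$, and $\|x^*-x_0\|<0.331$.

## 5 Optimality analysis

Call $F$ a *test map* for $(M,\beta,\eta)$ if it is a $C^\infty$ map from a finite-dimensional real $\ell^1$ space $X$ to itself that satisfies (A1)–(A3) with $\Omega=X$ and $x_0=0$.

**Theorem 2** *Assume (P). Let $M,\beta,\eta>0$, $K=M\beta$ and $c=K\eta$.*

(a) *If $c>c^*$, there are a test map and an index $N$ such that $x_1,\dots,x_N$ are defined by (2), $F(x_N)\ne0$, and $F'(x_N)$ is singular.*

(b) *If $c\le c^*$, then for every $n$ the suprema over all test maps are*
$$\sup\|x_n-x^*\|=\frac{\varepsilon_n}K,\qquad \sup\|x_n-x_0\|=\frac{t_n+d_n}K,\qquad \sup\|z_n-x_0\|=\frac{t_n+s_n+\mu_n}K.$$
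*In particular, $\varrho/K$ is the least radius of a closed ball about $x_0$ that contains all the iterates for every test map.*

We first construct the extremal algebra. Its basis vectors are sorted by the step at which they appear. This device was suggested by the description of Newton iterates through derivation trees in [12].

Fix $N\ge1$. Let $X$ have the basis $S_n,T_n,U_n,V_n$ $(0\le n\le N)$ and the corresponding $\ell^1$ norm. We call $n$ the *level* of these four vectors. Define a commutative bilinear product as follows. Within one level,
$$S_nS_n=T_n,\qquad S_nT_n=T_nT_n=S_{n+1},\qquad U_nU_n=V_n,\qquad U_nV_n=V_nV_n=U_{n+1},$$
$$S_nU_n=-U_n,\qquad T_nU_n=0,\qquad S_nV_n=T_nV_n=V_n,$$
where $S_{N+1}:=S_N$ and $U_{N+1}:=U_N$. The product of two basis vectors of different levels is the one of higher level, except that
$$U_iS_n=V_iS_n=-U_n,\qquad U_iT_n=V_iT_n=U_n\qquad(i<n).$$
Then $\|xy\|\le\|x\|\|y\|$. The sum $\sigma(x)$ of the $S$- and $T$-coordinates of $x$ satisfies $\sigma(xy)=\sigma(x)\sigma(y)$.

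For $0<c<\frac12$, put
$$F_0(x)=x-cS_0-\tfrac12xx.$$
This map satisfies (10) on $X$, and $\sigma(F_0(x))=-f(\sigma(x))$.

Let $\lambda_n$ be the functional equal to $1$ on $S_n$ and to $-1$ on every other basis vector. Define symmetric bilinear maps of norm one by
$$B_n(x,y)=\lambda_n(x)\lambda_n(y)U_n.$$

**Lemma 9** *Assume (P), and suppose that $a_0,\dots,a_{N-1}>0$ and $d_N<\infty$. Apply (2) to $F_0$ from $x_0=0$, using $B_n$ in place of $F_0''(u_n)$. Then $x_1,\dots,x_N$ are defined, and for $n\le N$,*
$$x_n=\sum_{i<n}(s_iS_i+k_iT_i)+\mathbf d_n,\tag{19}$$
*where $\mathbf d_n$ is a non-negative combination of $U_{n-1},V_{n-1}$ of norm $d_n$ (with $U_{-1}=V_{-1}=0$). For $n<N$,*
$$\|z_n\|=t_n+s_n+\mu_n,\qquad \sigma(u_n)=t_n+\tfrac12s_n,\qquad \sigma(z_n)=t_n+s_n.$$

*Proof* The comparison sequence of $F_0$ is $y_n=\sum_{i<n}(s_iS_i+k_iT_i)$, and $F_0(y_n)=-f(t_n)S_n$. Indeed, suppose that this holds for some $n<N$. Then $F_0'(y_n)$ multiplies $S_n$ and $T_n$ by $1-t_n$. We obtain in turn
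$$\mathbf s_n=s_nS_n,\qquad F_0(y_n+\mathbf s_n)=-\tfrac12s_n^2T_n,\qquad \mathbf k_n=k_nT_n,$$
and $F_0(y_{n+1})=-(s_nk_n+\frac12k_n^2)S_{n+1}$. By (5), the claim holds for $n+1$.

Let $\mathcal D_n$ be the cone of non-negative combinations of $U_{n-1},V_{n-1}$, and let $\mathcal M_n$ be that of $V_{n-1},U_n$. The norm is additive on each cone. For $n<N$, the multiplication table gives
$$\mathcal D_n\mathcal D_n\subseteq\mathcal M_n,\qquad \mathcal D_n\mathcal M_n\subseteq\mathcal D_{n+1},\qquad \mathcal M_n\mathcal M_n\subseteq\mathcal D_{n+1},\tag{20}$$
with $\|xy\|=\|x\|\|y\|$ in all three cases. It also gives
$$S_nx=-\|x\|U_n\quad(x\in\mathcal D_n\cup\mathcal M_n),\qquad T_nx=\|x\|U_n\quad(x\in\mathcal D_n).\tag{21}$$

Suppose that $n<N$, $\mathbf d_n\in\mathcal D_n$ and $\|\mathbf d_n\|=d_n$. Then $\|x_n\|=t_n+d_n<1$, so $\Gamma_n$ exists. Multiplication by $x_n$ multiplies $U_n$ and $V_n$ by $t_n+d_n$, and sends $V_{n-1}$ to $t_nV_{n-1}+d_nU_n$. Hence
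$$\Gamma_nU_n=\frac{U_n}{a_n},\qquad \Gamma_nV_n=\frac{V_n}{a_n},\qquad \Gamma_nV_{n-1}=\frac{V_{n-1}+(d_n/a_n)U_n}{1-t_n}.$$
Since $a_n+d_n=1-t_n$, the operator $\Gamma_n$ preserves $\mathcal M_n$ and $\mathcal D_{n+1}$ and multiplies norms on them by exactly $1/a_n$.

For $F_0$, identity (12) reads
$$-\mathbf m_n=\Gamma_n\left(\tfrac12\mathbf d_n\mathbf d_n-\mathbf d_n\mathbf s_n\right).$$
By (20) and (21), $-\mathbf m_n\in\mathcal M_n$ and $\|\mathbf m_n\|=m_n$. Then (13) gives $\lambda_n(\mathbf v_n)=s_n+d_n+m_n=\nu_n$.

Let $P_nx=-\lambda_n(x)U_n$. This is a projection of norm one with $\lambda_nP_n=\lambda_n$. We have
$$G_n=-\Gamma_nB_n(\mathbf v_n,\cdot)=b_nP_n,\qquad -\tfrac12\Gamma_nB_n(G_n\mathbf v_n,\cdot)=\tfrac12b_n^2P_n.$$
Thus $H_n=\kappa(b_n)P_n$. By (P), $\lambda_nQ(G_n)=\xi_n\lambda_n$. Hence (13) gives
$$\boldsymbol\mu_n=\mathbf m_n-\left(\tfrac12b_n+\xi_nb_n^2\right)\nu_nU_n.$$
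So $-\boldsymbol\mu_n\in\mathcal M_n$ and $\|\boldsymbol\mu_n\|=\mu_n$.

Identity (14) reads
$$\mathbf j_n=\Gamma_n\left(\mathbf d_n\mathbf k_n+\mathbf s_n\boldsymbol\mu_n+\mathbf d_n(-\boldsymbol\mu_n)+\tfrac12\boldsymbol\mu_n\boldsymbol\mu_n\right).$$
By (20) and (21), the four terms lie in $\mathcal D_{n+1}$ and have norms $d_nk_n$, $s_n\mu_n$, $d_n\mu_n$ and $\frac12\mu_n^2$. Hence $\mathbf j_n\in\mathcal D_{n+1}$ and $\|\mathbf j_n\|=j_n$.

Finally, (15) gives $\lambda_n(\mathbf r_n)=\mu_n+k_n+j_n$ and
$$\mathbf d_{n+1}=\mathbf j_n+\kappa(b_n)(\mu_n+k_n+j_n)U_n.$$
This vector lies in $\mathcal D_{n+1}$ and has norm $d_{n+1}$, which completes the induction. The last assertions follow from $z_n=y_n+\mathbf s_n+\boldsymbol\mu_n$ and $u_n=x_n+\frac12\mathbf v_n$. □

The map $F_0$ has a zero $w$ in the span of the $S_i,T_i$ with $\|w\|=\sigma(w)=t^*$. To see this, iterate $x\mapsto cS_0+\frac12xx$ from $0$. The iterates stay in that span and increase coordinatewise. Their norms follow $t\mapsto c+\frac12t^2$ and tend to $t^*$, so the iterates converge to such a zero.

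We now realize the maps $B_n$ as actual second derivatives, using a standard logarithmic cut-off.

**Lemma 10** *Under the assumptions of Lemma 9, for every $\gamma>1$ there is a $C^\infty$ map $F_1:X\to X$ with the following properties:*

- *$\|F_1''(x)\|\le\gamma$ for all $x\in X$;*
- *$F_1''(u_n)=B_n$ for $n<N$;*
- *$F_1=F_0$ near each of $x_0,\dots,x_N,z_0,\dots,z_{N-1},w$.*

*Consequently, the first $N$ steps of (2) for $F_1$ produce the points of Lemma 9.*

*Proof* The values of $\sigma$ show that $u_0,\dots,u_{N-1}$ differ from each other and from all the other listed points.

Take a smooth function $\psi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. With $|\cdot|$ the Euclidean norm and $0<\epsilon<1$, put $\zeta(h)=\psi(\epsilon\log|h|)$ and $\zeta(0)=1$. Then $\zeta$ is smooth, equals $1$ near $0$, and vanishes for $|h|\ge e^{-1/\epsilon}$. Also $\|\zeta'(h)\|=O(\epsilon/|h|)$ and $\|\zeta''(h)\|=O(\epsilon/|h|^2)$, with constants depending only on $N$ and $\psi$.

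The derivative $F_0''$ is constant. Define
$$F_1(x)=F_0(x)+\frac12\sum_{n<N}\zeta(x-u_n)\,(B_n-F_0'')(x-u_n,x-u_n).$$
For small $\epsilon$, the supports of the summands are disjoint and avoid the listed points, and $F_1''(u_n)=B_n$. On the $n$th support,
$$F_1''(x)=(1-\zeta(x-u_n))F_0''+\zeta(x-u_n)B_n+O(\epsilon)$$
uniformly in $x$. Hence $\|F_1''\|\le1+O(\epsilon)$, which is at most $\gamma$ for small $\epsilon$. □

*Proof of Theorem 2* Suppose that $0<c'<\min\{c,\frac12\}$ and $N$ satisfy the assumptions of Lemma 9. Let $F_1$ be given by Lemma 10 for the parameter $c'$ and $\gamma=c/c'$. Then
$$F(x)=\frac{\eta}{\beta c'}\,F_1\!\left(\frac{c'x}{\eta}\right)$$
satisfies $F'(0)=I/\beta$, $\|\Gamma_0F(0)\|=\eta$ and $\|F''\|\le M$. So $F$ is a test map, and its iterates are $\eta/c'$ times those of $F_1$. In the rest of the proof, $x_n$ and $z_n$ denote the iterates of $F_1$, and the scalar sequences belong to $c'$.

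(a) Take $c'$ and $N$ from Lemma 4(d). By (19),
$$F_1'(x_N)U_N=(1-t_N-d_N)U_N=0,\qquad \sigma(F_1(x_N))=-f(t_N)\ne0.$$
Thus the derivative at the $N$th iterate is singular, and this iterate is not a zero.

(b) The upper bounds are contained in Theorem 1 and Lemma 7. For the lower bounds, take any $c'<c$ and $N>n$.

The zero $\eta w/c'$ of $F$ has norm $\eta t^*/c'\le2\eta<1/K$. By the uniqueness assertion of Theorem 1, it is the limit $x^*$. The vectors $\mathbf d_n$ and $y_n-w$ have disjoint supports, so Lemma 9 gives
$$\|x_n-w\|\ge d_n+t^*-t_n,\qquad \|x_n\|=t_n+d_n,\qquad \|z_n\|=t_n+s_n+\mu_n.$$
Multiply by $\eta/c'$ and let $c'\uparrow c$. Since $\eta/c=1/K$, Lemma 4(c) gives the assertion. □

**Corollary 1** *Let $\chi$ be continuous. If the hypotheses of [6, Theorem 1] hold, then those of Theorem 1 hold with $K=M\beta$, and $c<c^*$ and $\varrho/K\le R\eta$. Moreover, $\varepsilon_n/K$ is at most the error bound of [6] for every $n$.*

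*Proof* All the quantities being compared depend on $Q$ only through $\chi$. We may therefore take $Q(G)=\chi(\|G\|)I$, which satisfies (P).

Condition (3) persists when $c$ is slightly increased. By [6, Theorem 1], the iteration then converges for every test map with this larger value of $c$. Theorem 2(a) gives $c<c^*$.

For every test map for $(M,\beta,\eta)$, [6, Lemma 5] places $x_n$ and $z_n$ in $\overline{B(x_0,R\eta)}$, and the error bound of [6, Theorem 1] holds. The other assertions now follow from Theorem 2(b). □

## References

1. Ortega, J.M., Rheinboldt, W.C.: Iterative Solution of Nonlinear Equations in Several Variables. Academic Press, New York (1970)
2. Gragg, W.B., Tapia, R.A.: Optimal error bounds for the Newton-Kantorovich theorem. SIAM J. Numer. Anal. **11**, 10–13 (1974)
3. Candela, V., Marquina, A.: Recurrence relations for rational cubic methods I: The Halley method. Computing **44**, 169–184 (1990)
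4. Gutiérrez, J.M., Hernández, M.A.: Third-order iterative methods for operators with bounded second derivative. J. Comput. Appl. Math. **82**, 171–183 (1997)
5. Wang, X., Kou, J.: Semilocal convergence and R-order for modified Chebyshev-Halley methods. Numer. Algor. **64**, 105–126 (2013)
6. Wang, X., Kou, J.: Convergence for a class of multi-point modified Chebyshev-Halley methods under the relaxed conditions. Numer. Algor. **68**, 569–583 (2015)
7. Argyros, I.K., George, S., Magreñán, Á.A.: Local convergence for multi-point-parametric Chebyshev-Halley-type methods of high convergence order. J. Comput. Appl. Math. **282**, 215–224 (2015)
8. Argyros, I.K., George, S.: Convergence for variants of Chebyshev-Halley methods using restricted convergence domains. Appl. Math. (Warsaw) **46**, 115–126 (2019)
9. Gupta, N., Jaiswal, J.P.: Semilocal convergence of modified Chebyshev-Halley method for nonlinear operators in case of unbounded third derivative. Sib. Zh. Vychisl. Mat. **24**, 47–61 (2021)
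10. Traub, J.F.: Iterative Methods for the Solution of Equations. Prentice-Hall, Englewood Cliffs (1964)
11. Potra, F.A., Pták, V.: Nondiscrete Induction and Iterative Processes. Pitman, Boston (1984)
12. Esparza, J., Kiefer, S., Luttenberger, M.: Newtonian program analysis. J. ACM **57**(6), Article 33 (2010)
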